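# The Limits of Implementable Fairness: Two Types, Three Types and Bayesian Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinha and Anastasopoulos gave conditions under which a slightly concave social objective can be implemented exactly: in dominant strategies with two types per agent, and in Bayesian equilibrium with any finite number. We determine how much can be guaranteed when the concavity is fixed. Take $N\ge2$ agents with nonnegative utilities and the objective $\sum_i v_i^{1-\epsilon}$, $0<\epsilon<1$. For deterministic dominant-strategy mechanisms on general allocation sets, the best worst-case approximation ratio with two types per agent is exactly $2^\epsilon$, for every $N$. With three types it is at least $(N/24)^\epsilon$. The VCG mechanism, which ignores fairness and has ratio $N^\epsilon$, is then optimal up to a constant. For budget-balanced Bayesian mechanisms, we find the exact fraction of the expected optimum that can be guaranteed for all $N$. This result assumes affine utilities on a convex set and a common prior satisfying the d'Aspremont–Gérard-Varet condition. At $\epsilon=1/2$ the fraction is $2\sqrt2/3$.

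## I. Introduction

The VCG mechanism maximizes the sum of utilities by aligning each agent's interest with that sum. A designer who cares about equality may prefer to maximize $\sum_i g(v_i)$ for a concave function $g$, and then this alignment is lost.

Sinha and Anastasopoulos [1] studied $g(z)=z-\epsilon f(z)$. Under nondegeneracy conditions, they implemented the optimum for all $\epsilon$ below a threshold that depends on the environment. Their dominant-strategy theorem allows two types per agent. Their Bayesian theorem allows any finite type sets, under a condition on beliefs. They name $z^{1-\epsilon}$ as the family one would like to reach.

On unrestricted domains, Roberts' theorem [2], [3] leaves only affine maximizers, so little fairness is to be expected there. That theorem does not cover small type sets, where a truthful mechanism need not extend to a larger domain [4]. Mu'alem and Schapira [5] proved inapproximability results for other objectives, including max-min fairness. A three-type obstruction also appears in the separate question of equivalence between Bayesian and dominant-strategy mechanisms [6].

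Positive results are known for homogeneous utilities over divisible goods. Cole, Gkatzelis and Goel [7] approximate proportional fairness without taxes. Goel and Plaut [8] support the optimum of $\sum_i v_i^{1-\epsilon}$ by convex prices and implement it truthfully for one good.

In the Bayesian setting, Cai, Daskalakis and Weinberg [9] treat concave objectives, with the best truthful mechanism as the benchmark. The gap from the unconstrained optimum for nonlinear objectives is raised in [10]. Agent-by-agent ironing generally fails for such objectives [11].

We ask how far the two theorems of [1] extend when $g$ is fixed and approximation is allowed. For deterministic dominant-strategy mechanisms, the restriction to two types turns out to be essential. With two types, any number of agents can be served as well as two agents can, in the worst case. With three types, no mechanism improves on the worst case of VCG by more than a constant factor. We know of no earlier lower bound for these objectives that grows with $N$ while the number of types stays bounded.

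For Bayesian mechanisms with affine utilities and a common prior, the belief condition of [1] gives a guarantee independent of the numbers of agents and types. We compute the best such guarantee for every $z^{1-\epsilon}$.

Section II sets up the problem. Sections III and IV give the dominant-strategy and Bayesian results. Section V evaluates them, and Section VI discusses their scope. Proofs are in the appendices.

## II. Centralized Problem

There are $N\ge2$ agents and a compact, possibly finite, set $\mathcal X$ of allocations in a Euclidean space. Agent $i$ has a private type in a finite set $\Theta_i$ known to the designer. Her net utility is $v(x;\theta_i)-t_i$, where $t_i$ is a tax and $v(\cdot;\theta_i)$ is continuous and nonnegative. We identify a type with its utility function.

Throughout, $g:\mathbb R_+\to\mathbb R_+$ is continuous, concave, strictly increasing and unbounded, with $g(0)=0$. Put
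$$W(x;\theta)=\sum_i g(v(x;\theta_i)),\qquad W^*(\theta)=\max_{x\in\mathcal X}W(x;\theta).$$
We measure the concavity of $g$ by
$$\kappa_n=\sup_{s>0}\frac{n\,g(s)}{g(ns)}.$$
For $g(z)=z^{1-\epsilon}$ this is $n^\epsilon$. In general $1\le\kappa_n\le n$, and $\kappa_n/n$ is nonincreasing. Subadditivity and Jensen's inequality give, for $z_1,\dots,z_n\ge0$,
$$g\Big(\sum_k z_k\Big)\le\sum_k g(z_k)\le\kappa_n\,g\Big(\sum_k z_k\Big).\tag{1}$$

## III. Dominant Strategy Implementation

As in [1], a mechanism is a deterministic map $(\tilde x,t):\Theta\to\mathcal X\times\mathbb R^N$. It is dominant strategy incentive compatible (DSIC) if truthful reporting is optimal whatever the others report. It is individually rational (IR) if truthful net utilities are always nonnegative. It has *ratio* $\rho$ if
$$\rho\,W(\tilde x(\theta);\theta)\ge W^*(\theta)\quad\text{for all }\theta.$$

Let $\rho_L(N)$ be the infimum of those $\rho$ for which every environment with $N$ agents and at most $L$ types each admits a DSIC mechanism of ratio $\rho$. The mechanism may be tailored to the environment.

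**Theorem III.1.** *For every $N\ge2$, $\rho_2(N)=\kappa_2$. With $m_i(x)=\min_{\phi_i\in\Theta_i}v(x;\phi_i)$, the rule*
$$\tilde x(\theta)\in\arg\max_{x\in\mathcal X}\sum_i\Big[g\big(m_i(x)\big)+g\big(v(x;\theta_i)-m_i(x)\big)\Big]\tag{2}$$
*has ratio $\kappa_2$ and, when each agent has at most two types, admits DSIC and IR taxes.*

*Proof.* See Appendix A. ∎

Rule (2) applies $g$ separately to the utility that both types share and to the excess. A report then affects the objective only through the difference between the two types, which is the quantity that incentives depend on.

Our main result is that no rule has a comparable guarantee with a third type.

**Theorem III.2.** *If $n\ge2$ and $N\ge14n+6$, then $\rho_3(N)\ge\kappa_n$, already for finite allocation sets. For all $N\ge2$ and $L\ge3$,*
$$\kappa_N/24\le\rho_L(N)\le\kappa_N,$$
*and VCG achieves the upper bound. For $g(z)=z^{1-\epsilon}$,*
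$$(N/24)^\epsilon\le\rho_L(N)\le N^\epsilon.$$

*Proof.* See Appendix B. ∎

The lower bound places no restriction on taxes. For the power family, two types permit a ratio below 2 for every $\epsilon<1$. Three types permit a bounded ratio if and only if $\epsilon=O(1/\log N)$.

The proof adapts a device from Roberts' theorem [2], [3], which lifts two allocations above all others in order to compare them. An agent with three types cannot do this for every pair, so each pair we need is assigned to a separate auxiliary agent. The other agents alternate between two types. Each alternation carries a comparison to a new pair of allocations with almost the same utility differences. After three alternations the comparisons form a cycle.

## IV. Bayesian Implementation

Let the types have a common prior $p$ with full support. A mechanism is Bayesian strategy incentive compatible (BSIC) if truthful reporting is a Bayesian Nash equilibrium. It has strong budget balance (SBB) if its taxes sum to zero at every profile. We use two conditions.

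**Condition (A).** The set $\mathcal X$ is convex and every $v(\cdot;\theta_i)$ is affine.

This covers divisible goods with linear utilities. It also covers lotteries over any finite set of public decisions, with $g$ applied to the expected utility of the lottery chosen at each profile.

**Condition (B).** There are no numbers $\lambda_i(\theta_i,\psi_i)\ge0$ and nonzero function $R$ on $\Theta$ such that, for all $i$ and $\psi$,
$$\sum_{\theta_i}\lambda_i(\theta_i,\psi_i)\big[p(\psi_{-i}\mid\psi_i)-p(\psi_{-i}\mid\theta_i)\big]=R(\psi).$$

This is the condition of d'Aspremont and Gérard-Varet [12] used in [1]. Every independent prior satisfies it.

For $0<\epsilon<1$, write $r=1-\epsilon$ and define
$$c(\epsilon)=(1-q)^\epsilon,\qquad\text{where }q\in(0,1)\text{ solves }\ \frac{q^r-q}{1-q}=\epsilon\,r^{r/\epsilon}.\tag{3}$$
The fraction equals $1-(1-q^r)/(1-q)$, which increases strictly from $0$ to $\epsilon$. Hence $q$ exists and is unique.

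**Theorem IV.1.** *Under Conditions (A) and (B), some BSIC and SBB mechanism satisfies*
$$\mathbb E\,W(\tilde x(\theta);\theta)\ge c\;\mathbb E\,W^*(\theta)$$
*with $c=1/\kappa_2\ge1/2$. For $g(z)=z^{1-\epsilon}$, one can take $c=c(\epsilon)$.*

*Proof.* See Appendix C. ∎

The proof starts from Farkas' lemma, as in [1], [13], and reads the multipliers as flows, as in [14]. It then replaces the agents one at a time in the dual problem, in the manner of the contraction principle [15]. Each replacement is a one-agent pricing problem. For the power family we solve it with a price of the form used in [8].

**Theorem IV.2.** *For $g(z)=z^{1-\epsilon}$, no constant larger than $c(\epsilon)$ is valid for all $N$. This holds with one divisible good and two independent, identically distributed types, even without budget balance.*

*Proof.* See Appendix D. ∎

## V. Numerical Examples

At $\epsilon=1/2$, equation (3) gives $q=1/9$, and the extremal environment is simple. There is one unit of a good per agent. Each agent is equally likely to be poor, with utility $x_i$, or rich, with utility $(1+\delta)(8+x_i)$ for a small $\delta>0$.

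In the limit of large $N$ and small $\delta$, the optimum gives two units to each poor agent. Welfare per agent is then $(\sqrt2+\sqrt8)/2$. A truthful mechanism cannot give the poor more than the rich on average, so it obtains at most $(1+3)/2$. The quotient is $2\sqrt2/3$. This example resembles the $e^{1/e}$ example for Nash welfare in [16].

The table gives the best worst-case fractions of the optimum. The last column is in the model of Section IV.

| $\epsilon$ | DSIC, two types | DSIC, three types, $N=10^4$ | Bayesian, $c(\epsilon)$ |
|---|---|---|---|
| $1/4$ | 0.841 | at most 0.194 | 0.961 |
| $1/2$ | 0.707 | at most 0.038 | 0.943 |
| $3/4$ | 0.595 | at most 0.008 | 0.950 |

## VI. Discussion and Conclusions

Under our assumptions, the dominant-strategy and Bayesian theorems of [1] both extend to the whole family $z^{1-\epsilon}$ at a constant loss, and both constants are exact. The dominant-strategy guarantee cannot be extended to three types. This is consistent with exact implementation for small $\epsilon$ in a fixed environment, since our examples depend on $g$.

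The lower bounds of Section III concern deterministic mechanisms, and the three-type example uses utilities on widely separated scales. We do not know whether lotteries allow a constant ratio with three types. The Bayesian guarantee holds in expectation and, like the one in [1], does not include individual rationality.

## References

[1] A. Sinha and A. Anastasopoulos, "Mechanism design for fair allocation," arXiv:1504.05670, 2015.

[2] K. Roberts, "The characterization of implementable choice rules," in *Aggregation and Revelation of Preferences*, 1979.

[3] R. Lavi, A. Mu'alem and N. Nisan, "Two simplified proofs for Roberts' theorem," *Social Choice and Welfare*, 2009.

[4] T. Lundy and H. Fu, "Limitations of incentive compatibility on discrete type spaces," arXiv:2002.01046.

[5] A. Mu'alem and M. Schapira, "Setting lower bounds on truthfulness," arXiv:1507.08708.

[6] M. Whitmeyer, "Wherefore BIC = DIC?," arXiv:2609.26223.

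[7] R. Cole, V. Gkatzelis and G. Goel, "Mechanism design for fair division," arXiv:1212.1522.

[8] A. Goel and B. Plaut, "Counteracting inequality in markets via convex pricing," arXiv:2009.09351.

[9] Y. Cai, C. Daskalakis and S. M. Weinberg, "Understanding incentives: Mechanism design becomes algorithm design," arXiv:1305.4002.

[10] S. Chawla, J. Hartline, D. Malec and B. Sivan, "Prior-independent mechanisms for scheduling," arXiv:1305.0597.

[11] S. Chawla, N. Immorlica and B. Lucier, "On the impossibility of black-box transformations in mechanism design," arXiv:1109.2067.

[12] C. d'Aspremont and L.-A. Gérard-Varet, "Incentives and incomplete information," *J. Public Economics*, 1979.

[13] C. d'Aspremont, J. Crémer and L.-A. Gérard-Varet, "Incentives and the existence of Pareto-optimal revelation mechanisms," *J. Economic Theory*, 1990.

[14] Y. Cai, N. Devanur and S. M. Weinberg, "A duality based unified approach to Bayesian mechanism design," *STOC*, 2016.

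[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[16] S. Barman, S. K. Krishnamurthy and R. Vaish, "Finding fair and efficient allocations," *EC*, 2018.

[17] M. Sion, "On general minimax theorems," *Pacific J. Mathematics*, 1958.

## Appendix A: Proof of Theorem III.1

*Upper bound.* By (1), the $i$th summand of (2) lies between $g(v(x;\theta_i))$ and $\kappa_2\,g(v(x;\theta_i))$. The rule therefore has ratio $\kappa_2$.

Fix $i$ and the other reports. Let $v^H,v^L$ be her types, possibly equal, and let $x^H,x^L$ be the resulting allocations. Put $d=v^H-v^L$. The objectives in (2) under her two reports differ by $\varphi(d(x))$, where $\varphi(z)=\operatorname{sign}(z)\,g(|z|)$ is strictly increasing. Adding the two optimality inequalities gives $\varphi(d(x^H))\ge\varphi(d(x^L))$, so $d(x^H)\ge d(x^L)$.

Let $e=\min\{0,d(x^H)\}$, and charge $v^L(x)+e$ when the allocation is $x$. Type $L$ obtains $-e\ge0$ under either report. Type $H$ obtains $d(x^H)-e\ge0$ by telling the truth, and $d(x^L)-e$ by lying. This proves DSIC and IR.

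*Lower bound.* We use the standard weak monotonicity property. If one agent changes her report from $v$ to $v'$ and the allocation changes from $y$ to $x$, then adding her two incentive constraints gives
$$(v'-v)(x)\ge(v'-v)(y).\tag{4}$$

Let $\mathcal X=\{a,b\}$ and $s,\delta>0$. Writing a type as $(v(a),v(b))$, take:

| | Type $L$ | Type $H$ |
|---|---|---|
| Agent 1 | $(s,\ 0)$ | $(2s+\delta,\ s)$ |
| Agent 2 | $(s,\ 2s+\delta)$ | $(0,\ s)$ |

All other agents have zero utility. A ratio below $2g(s)/g(2s+\delta)$ forces $a$ at $LL$ and $b$ at $HH$. Each change from $L$ to $H$ strictly increases $v(a)-v(b)$, so by (4) neither change can move the allocation from $a$ to $b$. Hence no such ratio is possible. Let $\delta\to0$ and take the supremum over $s$. ∎

## Appendix B: Proof of Theorem III.2

If $\tilde x$ maximizes the sum of utilities, then (1) gives, for every $x$,
$$W(x;\theta)\le\kappa_N\, g\Big(\sum_i v(\tilde x;\theta_i)\Big)\le\kappa_N W(\tilde x;\theta).$$
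This proves the upper bound.

It remains to prove $\rho_3(N)\ge\kappa_n$ for $N\ge14n+6$. The other bounds follow by taking $n=\max\{2,\lfloor(N-6)/14\rfloor\}\ge N/24$, using Theorem III.1 when $n=2$.

Fix $1\le\rho<\kappa_n$. Choose $s>0$ with $\rho g(ns)<ng(s)$. Then choose $\eta>0$ so small that
$$\rho\Big[g\big(sn(1+3\eta)+7s\eta\big)+(n-1)g(7s\eta)+\eta\Big]<ng(s).\tag{5}$$

### 1. The environment

There are $4n+2$ allocations: $b^0$, $b^1$, and $b^2_j,a^0_j,a^1_j,a^2_j$ for $j\in\mathbb Z/n\mathbb Z$. Fix an injective $\tau:\mathcal X\to[0,1]$ that orders them as
$$b^0<b^1<\text{all }b^2_j<\text{all }a^2_j<\text{all }a^1_j<\text{all }a^0_j.$$
The *gap* of a type $v$ on an ordered pair $(y,x)$ is $v(y)-v(x)$.

**Regular agents.** There is one for each $i\in\mathbb Z/n\mathbb Z$. Put
$$M_{ij}=n(1+3\eta)\mathbf 1[i=j],\qquad \ell_{ij}=(1+3\eta)\big((j-i)\bmod n\big),$$
with residues in $\{0,\dots,n-1\}$. Then $\ell_{ij}-\ell_{i,j-1}=1+3\eta-M_{ij}$. Agent $i$ has the zero type and two more types, given in units of $s$:

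| | $b^0$ | $b^1$ | $b^2_j$ | $a^0_j$ | $a^1_j$ | $a^2_j$ |
|---|---|---|---|---|---|---|
| $\alpha$ | $1+2\eta$ | $1$ | $1+\eta$ | $M_{ij}+7\eta$ | $M_{ij}+\eta$ | $M_{ij}$ |
| $\beta$ | $1$ | $1+\eta$ | $\ell_{ij}$ | $M_{ij}+4\eta$ | $M_{ij}+3\eta$ | $\ell_{i,j-1}+\eta$ |

The next table defines the pairs of *levels* 1, 2 and 3. It lists their gaps in units of $s$, after subtracting $1-M_{ij}$.

| Level | Pair | Under $\alpha$ | Under $\beta$ | Gap increases from |
|---|---|---|---|---|
| 1 | $(b^0,a^0_j)$ | $-5\eta$ | $-4\eta$ | $\alpha$ to $\beta$ |
| 2 | $(b^1,a^1_j)$ | $-\eta$ | $-2\eta$ | $\beta$ to $\alpha$ |
| 3 | $(b^2_j,a^2_j)$ | $\eta$ | $2\eta$ | $\alpha$ to $\beta$ |

There are also $5n+2$ pairs of *level* 0:

- $(b^0,b^1)$, $(b^0,b^2_j)$, $(b^2_j,b^1)$ and $(a^1_j,a^2_j)$, which have positive gaps under $\alpha$;
- $(b^1,b^0)$, $(a^0_j,a^1_j)$ and $(a^2_{j+1},b^2_j)$, which have positive gaps under $\beta$.

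**Scales.** Write $u\ll u'$ if $\rho Ng(u)<g(u')$. Choose positive numbers $w_x$, in decreasing order of $\tau(x)$, so that $Ng(w_x)\le\eta$ and $w_x\ll w_y$ whenever $\tau(x)<\tau(y)$. Choose $\delta>0$ with $2\delta\ll w_x$ for all $x$.

Let $V$ bound all regular utilities and all $w_x$. Since $g$ is unbounded, we can choose $V\ll\Lambda\ll\Gamma$.

**Switches.** A switch with set $S$ and size $w$ is an agent with three types:
$$\text{active: }w\mathbf 1_S,\qquad\text{up: }\delta\tau,\qquad\text{down: }\delta(1-\tau).$$
On any pair of distinct allocations, one of the two inactive types has a negative gap. On pairs of levels 1, 2 and 3, up has a negative gap and down has a positive gap.

Each allocation $x$ has an *anchor*, which is a switch with set $\{x\}$ and size $w_x$. There are also $n+2$ *filters*, which are switches of size $\Lambda$ named by their sets:
$$F^1=\{b^0,b^1\}\cup\bigcup_j\{a^0_j,a^1_j\},\qquad F^2_j=\{b^1,b^2_j,a^1_j,a^2_j\},\qquad F^3=\bigcup_j\{a^2_j,b^2_j\}.$$

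**Guards.** Each of the $8n+2$ ordered pairs $(y,x)$ of levels 0 to 3 has a guard. This is an agent with three types:
$$\text{off: }0,\qquad\text{on: }2\delta\mathbf 1_{\{y\}},\qquad\text{raised: }\Gamma\mathbf 1_{\{x,y\}}+\delta\mathbf 1_{\{y\}}.$$

We have used $n+(4n+2)+(n+2)+(8n+2)=14n+6$ agents. Any others have zero utility.

Suppose a DSIC mechanism $\tilde x$ has ratio $\rho$. If some utility at a profile is at least $u'$, while all utilities outside a set $S$ are at most $u\ll u'$, then the mechanism must choose from $S$. In particular:

- If exactly one guard is raised, the allocation lies in her pair.
- If no guard is raised and exactly one filter is active, the allocation lies in that filter's set.

### 2. Two lemmas

**Lemma B.1.** *Let $\theta,\theta'$ be profiles with no guard raised, and let the guard of $(y,x)$ be off at $\theta$ and on at $\theta'$. Suppose every other agent whose type differs has a strictly larger gap on $(y,x)$ at $\theta'$. If $\tilde x(\theta)=y$, then $\tilde x(\theta')\ne x$.*

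*Proof.* Suppose $\tilde x(\theta')=x$, and raise the guard in both profiles. At $\theta$, her utility changes by $\Gamma\mathbf 1_{\{x,y\}}+\delta\mathbf 1_{\{y\}}$, which is uniquely maximized at $y$. By (4), the allocation stays $y$. At $\theta'$, the change is $\Gamma\mathbf 1_{\{x,y\}}-\delta\mathbf 1_{\{y\}}$, so the allocation stays $x$.

Keep her raised and move the other agents from $\theta$ to $\theta'$ one at a time. The allocation always lies in $\{x,y\}$. Each move strictly increases the mover's gap, so (4) forbids a change from $y$ to $x$. This is a contradiction. ∎

**Lemma B.2.** *Let $(y,x)$ have level 0. Suppose that at $\theta'$:*

1. *no guard is raised, and the guard of $(y,x)$ is on;*
2. *every regular agent has a positive gap on $(y,x)$;*
3. *every active filter contains both $x$ and $y$;*
4. *the anchor of $y$ is active, and either $\tau(x)<\tau(y)$ or the anchor of $x$ is inactive.*

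*Then $\tilde x(\theta')\ne x$.*

*Proof.* Form $\theta$ from $\theta'$ as follows. Give every regular agent the zero type, and turn the guard of $(y,x)$ off. Every active switch other than the anchors of $x$ and $y$ has gap zero. Give each of these switches her inactive type with negative gap.

At $\theta$, the anchor of $y$ values $y$ at $w_y$. All utilities at other allocations are at most some $u\ll w_y$. Hence $\tilde x(\theta)=y$, and Lemma B.1 applies. ∎

### 3. Four stages

A profile is of *stage $k$* if no guard is raised, all guards of level at most $k$ are on, and the corresponding row below holds. Stage 2 has one version for each $j$. The remaining guards may be on or off, and unspecified inactive filters may be up or down.

| Stage | Regular types | Anchors | Only active filter | Filters required to be down |
|---|---|---|---|---|
| 0 | $\alpha$ | those of $b^1$ and all $b^2_j$ up, the rest active | none | none |
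| 1 | $\beta$ | all active | $F^1$ | none |
| $2_j$ | $\alpha$ | all active | $F^2_j$ | $F^1$ |
| 3 | $\beta$ | all active | $F^3$ | $F^1$ and all $F^2_j$ |

*Every stage 0 profile yields $b^0$.* We have $W(b^0;\theta)\ge ng(s)$. The welfare of any $a^k_j$ is at most the bracket in (5), because switches and guards contribute at most $\eta$ in total. So no $a^k_j$ is chosen. Lemma B.2 excludes $b^1$ and $b^2_j$ through the pairs $(b^0,b^1)$ and $(b^0,b^2_j)$.

*Every stage 1 profile $\theta'$ yields $b^1$.* The allocation lies in $F^1$. Lemma B.2 excludes $b^0$ and $a^1_j$ through $(b^1,b^0)$ and $(a^0_j,a^1_j)$.

To exclude $a^0_j$, form $\theta$ by changing the regular types to $\alpha$, setting $F^1$ and the anchors of $b^1$ and all $b^2_l$ to up, and turning off the guard of $(b^0,a^0_j)$. This is a stage 0 profile, so it yields $b^0$. From $\theta$ to $\theta'$, the regular gaps on $(b^0,a^0_j)$ increase, and the gaps of the changed switches go from negative to zero. Lemma B.1 excludes $a^0_j$.

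*Every stage $2_j$ profile $\theta'$ yields $b^2_j$.* The allocation lies in $F^2_j$. Lemma B.2 excludes $b^1$ and $a^2_j$ through $(b^2_j,b^1)$ and $(a^1_j,a^2_j)$.

Form $\theta$ by changing the regular types to $\beta$, activating $F^1$, setting $F^2_j$ to up, and turning off the guard of $(b^1,a^1_j)$. This is a stage 1 profile, so it yields $b^1$. From $\theta$ to $\theta'$, the regular gaps on $(b^1,a^1_j)$ increase. The gap of $F^1$ goes from zero to positive, and that of $F^2_j$ from negative to zero. Lemma B.1 excludes $a^1_j$.

*The stage 3 profile $\theta'$ has no possible allocation.* The allocation must lie in $F^3$. Lemma B.2 excludes every $b^2_j$ through $(a^2_{j+1},b^2_j)$.

For each $j$, form $\theta$ by changing the regular types to $\alpha$, activating $F^2_j$, setting $F^3$ to up, and turning off the guard of $(b^2_j,a^2_j)$. This is a stage $2_j$ profile, so it yields $b^2_j$. From $\theta$ to $\theta'$, the regular gaps on $(b^2_j,a^2_j)$ increase. The gap of $F^2_j$ goes from zero to positive, and that of $F^3$ from negative to zero. Lemma B.1 excludes $a^2_j$.

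All of $F^3$ is excluded, so no DSIC mechanism has ratio $\rho$. ∎

## Appendix C: Proof of Theorem IV.1

### 1. One agent

With $q$ and $r$ as in (3), put $\mu=q^\epsilon$.

**Lemma C.1.** *For $c=c(\epsilon)$ and all $z,u\ge0$,*
$$(z+1)^r-\mu\ \ge\ c\,(z+u)^r-\mu u.\tag{6}$$
*Equality holds at $(z_*,0)$ and $(0,u_*)$ for some $z_*>0$ and $u_*>1$.*

*Proof.* For fixed $z+u$, the left side minus the right side is concave in $z$. It therefore suffices to check $u=0$ and $z=0$.

For $u=0$, Hölder's inequality gives $(1-q)^\epsilon z^r+q^\epsilon\le(z+1)^r$, with equality at $z_*=(1-q)/q$.

For $z=0$, the right side is maximized at $u_*=r^{1/\epsilon}(1-q)/q$. By (3), its maximum is
$$\frac{\epsilon\mu u_*}{r}=\epsilon r^{r/\epsilon}(1-q)q^{-r}=1-\mu.$$

Finally, the fraction in (3), evaluated at $q_0=r^{1/\epsilon}$, equals $\epsilon r^{r/\epsilon}/(1-q_0)$. Hence $q<q_0$ and $\mu<r$. It follows that $u_*=r(1-\mu)/(\epsilon\mu)>1$. ∎

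**Lemma C.2.** *Let $\mathcal X$ be convex and let $c$ be as in Theorem IV.1. For every continuous convex $C:\mathcal X\to\mathbb R$, there is a continuous price $T:\mathcal X\to\mathbb R$ with the following property. If $v\ge0$ is affine and $y$ maximizes $v-T$, then*
$$g(v(y))-C(y)\ge c\,g(v(x))-C(x)\quad\text{for all }x\in\mathcal X.\tag{7}$$

*Proof.* Subtract a constant so that $\min C=C(x_0)=0$.

For $c=1/\kappa_2$, take $T=g^{-1}(\kappa_2C)$. Then $U=v(y)-T(y)\ge v(x_0)\ge0$, and $v(x)\le U+T(x)$. By (1),
$$\kappa_2\,g(v(y))\ge g(U)+\kappa_2C(y),\qquad g(v(x))\le g(U)+\kappa_2C(x).$$
Eliminating $g(U)$ gives (7).

For $g(z)=z^r$ and $c=c(\epsilon)$, take $T=h\circ C$, where $h(a)=r(a/\mu)^{1/r}$. Compare $y$ with $(1-\sigma)y+\sigma x$ and let $\sigma\downarrow0$. Since $C$ is convex and $h$ is increasing and differentiable,
$$v(x)-v(y)\le h'(C(y))\big(C(x)-C(y)\big).\tag{8}$$
If $C(y)=0$, then $h'(C(y))=0$. So $y$ maximizes $v$ and minimizes $C$, and (7) holds.

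Otherwise, put
$$m=(C(y)/\mu)^{1/r},\qquad z=v(y)/m-1,\qquad u=C(x)/C(y).$$
Then (8) reads $v(x)\le m(z+u)$. Taking $x=x_0$ shows $z\ge0$. Multiplying (6) by $m^r$ gives (7). ∎

### 2. The multipliers

Give the constraint that type $\theta_i$ should not report $\psi_i$ a multiplier $\lambda_i(\theta_i,\psi_i)\ge0$. In the weighted sum of these constraints, the utility terms are
$$B(\tilde x,\lambda)=\sum_{i,\theta_i,\psi_i}\lambda_i(\theta_i,\psi_i)\sum_{\psi_{-i}}p(\psi_{-i}\mid\theta_i)\big[v(\tilde x(\theta_i,\psi_{-i});\theta_i)-v(\tilde x(\psi);\theta_i)\big].$$
The coefficient of $-t_i(\psi)$ is
$$R_i(\psi)=p(\psi_{-i}\mid\psi_i)\sum_{\phi_i}\lambda_i(\psi_i,\phi_i)-\sum_{\theta_i}\lambda_i(\theta_i,\psi_i)\,p(\psi_{-i}\mid\theta_i).$$
Let $\mathcal K$ be the cone of multipliers with $R_1=\dots=R_N$. These are exactly the multipliers for which all balanced taxes cancel. By Farkas' lemma, $\tilde x$ admits BSIC and SBB taxes if and only if $B(\tilde x,\lambda)\ge0$ for all $\lambda\in\mathcal K$.

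Fix $\lambda\in\mathcal K$. For every $k$, the definition gives $\sum_{\psi_k}R_k(\psi)=0$. Taking $k\ne i$ shows $\sum_{\psi_{-i}}R_i(\psi)=0$, that is,
$$\sum_{\phi_i}\lambda_i(\psi_i,\phi_i)=\sum_{\theta_i}\lambda_i(\theta_i,\psi_i).\tag{9}$$
Thus $R_i$ is the expression in Condition (B), and so $R_i=0$.

Write $p_{\theta_i}$ for the vector $p(\cdot\mid\theta_i)$. Multiply the identity
$$\|p_{\theta_i}-p_{\psi_i}\|^2=\big(\|p_{\theta_i}\|^2-\|p_{\psi_i}\|^2\big)+2\langle p_{\psi_i},\,p_{\psi_i}-p_{\theta_i}\rangle$$
by $\lambda_i(\theta_i,\psi_i)$ and sum over both types. The first term on the right sums to zero by (9), and the second because $R_i=0$. Therefore
$$\lambda_i(\theta_i,\psi_i)>0\ \Longrightarrow\ p_{\theta_i}=p_{\psi_i}.\tag{10}$$

By (9) and (10), $B(\tilde x,\lambda)=\mathbb E_{\psi\sim p}\sum_i\Phi_i(\tilde x(\psi);\psi_i)$, where
$$\Phi_i(x;\psi_i)=\frac1{p(\psi_i)}\sum_{\theta_i}\lambda_i(\theta_i,\psi_i)\big[v(x;\psi_i)-v(x;\theta_i)\big].$$
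Each $\Phi_i$ is affine in $x$ and does not depend on the other agents' types.

### 3. Replacing one agent at a time

For $0\le k\le N$, define
$$H_k=\mathbb E\max_{x\in\mathcal X}\Big[\sum_{i\le k}c\,g(v(x;\psi_i))+\sum_{i>k}\big(g(v(x;\psi_i))+\Phi_i(x;\psi_i)\big)\Big].$$
We claim that $H_{k-1}\ge H_k$.

Fix $\psi_{-k}$, and let $-C(x)$ be the sum of the terms with $i\ne k$. This sum is the same in $H_{k-1}$ and $H_k$. The function $C$ is continuous, convex and independent of $\psi_k$. Take $T$ from Lemma C.2. Let $y(\psi_k)$ maximize $v(\cdot;\psi_k)-T$, with maximum $U(\psi_k)$. Then
$$v(y(\psi_k);\psi_k)-v(y(\psi_k);\theta_k)\ge U(\psi_k)-U(\theta_k).$$
With $f(\theta_k)=p(\psi_{-k}\mid\theta_k)U(\theta_k)$, equations (10) and (9) give
$$\sum_{\psi_k}p(\psi)\,\Phi_k(y(\psi_k);\psi_k)\ge\sum_{\theta_k,\psi_k}\lambda_k(\theta_k,\psi_k)\big[f(\psi_k)-f(\theta_k)\big]=0.$$
Now bound the maximum in $H_{k-1}$ below by its value at $y(\psi_k)$, drop this nonnegative sum, and apply (7). Summing over $\psi_{-k}$ proves the claim.

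Consequently, for every $\lambda\in\mathcal K$,
$$\max_{\tilde x\in\mathcal X^\Theta}\big[\mathbb E\,W(\tilde x(\psi);\psi)+B(\tilde x,\lambda)\big]=H_0\ge H_N=c\,\mathbb E\,W^*.$$
The bracket is continuous and concave on the compact convex set $\mathcal X^\Theta$, and affine on the convex cone $\mathcal K$. Sion's minimax theorem [17] therefore allows us to exchange the maximum over $\tilde x$ with the infimum over $\lambda$. So a single rule $\tilde x$ satisfies
$$\mathbb E\,W(\tilde x(\psi);\psi)+B(\tilde x,\lambda)\ge c\,\mathbb E\,W^*\quad\text{for all }\lambda\in\mathcal K.$$
Taking $\lambda=0$ gives the welfare guarantee. Scaling any $\lambda$ to infinity gives $B(\tilde x,\lambda)\ge0$, so the required taxes exist. ∎

## Appendix D: Proof of Theorem IV.2

Take $z_*,u_*$ from Lemma C.1, and let $\pi=1/u_*$ and $\delta>0$. Let $\mathcal X=\{x\in\mathbb R_+^N:\sum_i x_i=N\}$. Independently, each agent has type $L$ with probability $\pi$ and type $H$ otherwise, where
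$$v(x;\theta_i^L)=x_i,\qquad v(x;\theta_i^H)=(1+\delta)(z_*+x_i).$$
Conditions (A) and (B) hold.

Consider any BSIC mechanism. Adding an agent's two incentive constraints shows that her expected share is at least as large under $H$ as under $L$. Let $\bar x_L,\bar x_H$ be these expected shares, averaged over agents. Then
$$\pi\bar x_L+(1-\pi)\bar x_H=1,\qquad \bar x_L\le1\le\bar x_H.$$
By Jensen's inequality,
$$\frac{\mathbb E\,W}{(1+\delta)N}\le\pi\bar x_L^{\,r}+(1-\pi)(z_*+\bar x_H)^r\le\pi+(1-\pi)(z_*+1)^r.$$
For the last step, bound each term by its tangent at share 1 and use $r\ge r(z_*+1)^{-\epsilon}$.

On the other hand, let $\hat\pi$ be the realized fraction of type $L$ agents. Dividing the good equally among them gives $W^*/N\ge\hat\pi^\epsilon+(1-\hat\pi)z_*^r$. This bound also holds when $\hat\pi=0$. By the law of large numbers,
$$\liminf_{N\to\infty}\frac{\mathbb E\,W^*}{N}\ge\pi u_*^r+(1-\pi)z_*^r.$$

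Finally, average the equality cases $(0,u_*)$ and $(z_*,0)$ of (6) with weights $\pi$ and $1-\pi$. Since $\pi u_*=1$, the terms in $\mu$ cancel:
$$\pi+(1-\pi)(z_*+1)^r=c(\epsilon)\big[\pi u_*^r+(1-\pi)z_*^r\big].$$
Thus no constant above $(1+\delta)c(\epsilon)$ is valid for all $N$. Letting $\delta\to0$ completes the proof. ∎
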